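# Prescribed-time convergence to Boolean combinations of convex goals: The exact radius for linear subsystems with a shared bounded input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a domain of prescribed-time convergence can be when the input is bounded and the target is a monotone Boolean combination of $p$ goals. The plant consists of $p$ linear subsystems coupled only through the input. Each goal is a closed convex set that is forward invariant under the drift of its subsystem. A controller is called continuous if the state at the deadline $T$ depends continuously on the initial state. For every deadline and input bound, we find the supremal radius of a neighborhood that such a controller can steer to the target. It is the smallest open-loop radius among those conjunctions of goals for which an associated simplicial complex is not contractible. The matching controllers store the initial state. In particular, reaching at least one of the goals allows exactly the same radius as reaching all of them.

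For scalar subsystems with half-line goals and one input, continuity can reduce the radius from order $T$ to order $T^p$ as $T\to0$. In that class, no algorithm computes the exponent from the specification, and memoryless locally Lipschitz feedback can lose a further power of $T$. For smooth control-affine systems with transversal, drift-invariant equality goals, we prove a bound in the small-input limit whose exponent cannot be improved.

## I. Introduction

Many control tasks leave the system a choice. It may be enough that one of several vehicles is at its station, or that $r$ out of $p$ quantities are within limits. The corresponding sets are built from simpler ones by unions and intersections. The authors of [2] describe such sets by nonsmooth barrier functions. In [3], a continuous controller keeps an $r$-out-of-$p$ set invariant, provided that a system of inequalities is feasible. Unions under input constraints are treated in [4], where a conjunctive compatibility condition is sufficient for continuity, and [5] applies the framework to stabilization and reach-avoid filters. The authors of [6] decompose value functions of composite tasks exactly, without requiring a continuous controller.

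A task may also carry a deadline $T$, as in prescribed-time control [7]. Under an input bound $u_M$, only some initial states can meet it. Garg, Arabi and Panagou [1] consider a target $S=\{x\mid h(x)\le0\}$, where $h$ need not be differentiable. They assume a control Lyapunov function $V$ such that $\sqrt V$ and $|L_gV|$ are comparable to the distance from $S$, and $|L_fV|$ is at most a multiple of $V$. Their continuous controller meets the deadline from a neighborhood $D_M$ of $S$ whose radius is of order $u_MT$ for small $T$. Recent designs with bounded inputs include [8], [9]. Known limitations concern the cost of fast open-loop steering to a point [10], the growth of the gain [11], and measurement noise [12]. Topological obstructions such as [13], [14] address whether stabilization is possible at all.

A nonsmooth $h$ can encode unions and intersections, so [1] raises a question. Suppose that each of $p$ goals can be reached from a distance of order $u_MT$. How much of this radius survives for a Boolean combination of the goals, if the controller must remain continuous?

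In this paper, we answer the question exactly for linear subsystems with a shared input and closed, convex, drift-invariant goals. We identify a family of *essential* conjunctions that depends only on the Boolean specification. The best radius for continuous controllers is the smallest open-loop radius of an essential conjunction (Theorem 3). The impossibility part covers controllers with any amount of memory, and the matching design stores the initial state.

For scalar subsystems with half-line goals, distinct eigenvalues and one input acting on all of them, the order $u_MT$ survives only if one sign of the input helps every relevant goal. Otherwise it can fall as low as $u_MT^p$ (Theorem 4). For half-line goals, memoryless locally Lipschitz feedback is also limited by the dual specification (Theorem 5). Finally, for transversal, drift-invariant equality goals and small inputs, no smooth nonlinear plant has a better exponent than the best linear one (Theorem 6).

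The conditions in [1], [3]–[5] are sufficient ones, whereas our formula is an equality at every deadline and input bound. To our knowledge, no such formula was known. The topological tools are not new. The complex of a monotone Boolean function is used by Kahn, Saks and Sturtevant [15]. Up to complementation, our essential sets are the "mandatory codewords" of Curto et al. [16], from which Chen, Frick and Shiu [17] derive an undecidability result for neural codes. Lemma 2 adapts the standard removal of a poset element with a contractible lower interval (see [18]). The short-time estimates are of the type found in [10].

Section II introduces the combinatorial objects, and Section III contains the control results. Section IV works out examples, and Section V lists what remains open. The lemmas are proved in the appendices.

## II. Mathematical Preliminaries

We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector, and $\operatorname{supp}z$ for the set of indices at which $z$ is nonzero. The Euclidean norm is $\|\cdot\|$. Inputs are measured in a fixed norm $|\cdot|$ with dual norm $|\cdot|_*$; for one input, this is the absolute value. The symbol $\Theta$ refers to $T\to0$, with constants independent of $u_M$.

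A *simplicial complex* on a finite set $J$ is a family $\Delta$ of subsets of $J$ that contains $\emptyset$ and is closed under taking subsets. We identify it with the space
$$\Big\{z\in\mathbb R_+^J\;\Big|\;\operatorname{supp}z\in\Delta,\ \sum_i z_i=1\Big\}.$$
For $\Delta=\{\emptyset\}$ this space is empty, and hence not contractible. A complex is *acyclic* if its reduced integral homology vanishes. We use three known facts.

- **(F1)** A simply connected acyclic complex is contractible. There is a finite two-dimensional acyclic complex that is not simply connected [19, Corollary 4.33 and Example 2.38].
- **(F2)** Let $K\ne2^{[p]}$ be a complex on $[p]$, and let $K^\vee=\{\sigma\mid[p]\setminus\sigma\notin K\}$. Then $\tilde H_i(K^\vee)\cong\tilde H^{p-i-3}(K)$ [20].
- **(F3)** No algorithm decides whether a finite simplicial complex is contractible (Novikov; see [21, Appendix A]).

**Definition 1.** A *specification* is a family $\mathcal F$ of subsets of $[p]$ that is closed under taking supersets, with $[p]\in\mathcal F$ and $\emptyset\notin\mathcal F$. Its inclusion-minimal members form the family $\mathcal M$.

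The members of $\mathcal F$ are the sets of goals whose achievement completes the task. Every formula built from AND and OR defines a specification.

**Definition 2.** A set $J\in\mathcal F$ is *essential* if the complex
$$\Delta_J=\{\sigma\subseteq J\mid J\setminus\sigma\in\mathcal F\}\tag{1}$$
is not contractible. The essential sets form the family $\mathcal E=\mathcal E(\mathcal F)$.

Thus $\Delta_J$ lists the groups of goals that can be dropped from $J$. If $J\in\mathcal M$, then $\Delta_J=\{\emptyset\}$, so $\mathcal M\subseteq\mathcal E$.

**Remark 1.** Write the indicator function of $\mathcal F$ as a multilinear polynomial $\phi(\zeta)=\sum_Jc_J\prod_{i\in J}\zeta_i$ on $\{0,1\}^p$. Möbius inversion gives $c_J=0$ for $J\notin\mathcal F$, and
$$c_J=\sum_{\sigma\in\Delta_J}(-1)^{|\sigma|}=1-\chi(\Delta_J)\qquad\text{for }J\in\mathcal F.\tag{2}$$
A contractible complex has Euler characteristic $\chi=1$. Hence every $J$ with $c_J\ne0$ is essential.

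The next lemma is the obstruction that an essential set creates. Define
$$Z_J=\{z\in\mathbb R_+^J\mid\operatorname{supp}z\in\Delta_J\},\qquad Z_J(L)=\{z\in Z_J\mid\|z\|_\infty\le L\}.$$

**Lemma 1.** *Let $J\in\mathcal E$ and $L>0$. There is no continuous map $e:Z_J(L)\to Z_J\setminus\{0\}$ with $\|e(z)-z\|_\infty<L$ for all $z$.*

*Proof.* See Appendix I. ∎

Inessential sets, on the other hand, can be bypassed. Let $P$ be the set of probability vectors $\nu=(\nu_J)_{J\in\mathcal F}$ whose support is a chain under inclusion.

**Lemma 2.** *There is a continuous map $Q:P\to P$ such that every set in the support of $Q(\nu)$ is essential and is contained in some set in the support of $\nu$.*

*Proof.* See Appendix II. ∎

## III. Prescribed-time Control Design and Its Limits

### A. The exact radius

Consider the subsystems
$$\dot x_i=A_ix_i+B_iu,\qquad i\in[p],\tag{3}$$
with $x_i\in\mathbb R^{n_i}$, $u\in\mathbb R^m$ and full state $x=(x_1,\dots,x_p)\in\mathbb R^n$. An input is *admissible* if it is measurable and $|u(t)|\le u_M$. This covers a signal broadcast to all subsystems, and also separate actuators with a common budget. The $i$-th goal is $x_i\in C_i$.

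**Assumption 1.** Each $C_i$ is nonempty, closed, convex, different from $\mathbb R^{n_i}$, and forward invariant for $\dot x_i=A_ix_i$.

Let $d_i(x)$ be the Euclidean distance from $x_i$ to $C_i$. Define
$$S_J=\{x\mid x_i\in C_i\text{ for all }i\in J\},\qquad S=\bigcup_{J\in\mathcal F}S_J.$$
In the norm $\max_i\|x_i\|$, the distance from $S$ and the neighborhood of radius $\rho$ are
$$\|x\|_S=\min_{J\in\mathcal F}\max_{i\in J}d_i(x),\qquad D(\rho)=\{x\mid\|x\|_S\le\rho\}.$$
The control objective is that of [1], posed on $D(\rho)$.

**Problem 1.** Given $T,u_M>0$ and $\rho\ge0$, assign to each $x(0)\in D(\rho)$ an admissible input such that $x(t)\in S$ for all $t\ge T$.

By Assumption 1, it suffices to achieve $x(T)\in S$ and then apply $u=0$. Accordingly, *steering* to a set means being in it at time $T$.

**Definition 3.** A controller is *continuous* if $x(0)\mapsto x(T)$ is continuous on $D(\rho)$. It is a *memoryless feedback* if $u=k(t,x)$ on $[0,T)$, where $k$ is continuous on $[0,T)\times\mathbb R^n$, locally Lipschitz in $x$, and satisfies $|k|\le u_M$. The suprema of the radii $\rho$ for which Problem 1 is solved by an arbitrary controller, a continuous controller and a memoryless feedback are denoted by $\rho_{\rm any}$, $\rho_{\rm cont}$ and $\rho_{\rm fb}$.

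The gain of a memoryless feedback may diverge at $T$, as it does in designs based on time transformation. Such a controller is still continuous, because the input bound makes $x(t)\to x(T)$ locally uniformly in $x(0)$. Hence $\rho_{\rm fb}\le\rho_{\rm cont}\le\rho_{\rm any}$.

For nonempty $J\subseteq[p]$, define the open-loop radius of the conjunction $J$ by
$$\rho_J=\sup\{\rho\ge0\mid\text{every }x\text{ with }\max_{i\in J}d_i(x)\le\rho\text{ can be steered to }S_J\}.$$
Since the subsystems interact only through $u$, the inclusion $J\subseteq J'$ implies $\rho_J\ge\rho_{J'}$. For a conjunction, continuity costs nothing.

**Lemma 3.** *Let $N_J=\{x\mid\max_{i\in J}d_i(x)<\rho_J\}$. There is a continuous map $v_J:[0,T]\times N_J\to\mathbb R^m$ such that each input $v_J(\cdot,x)$ is admissible, vanishes at $0$ and $T$, and steers $x$ to $S_J$.*

*Proof.* See Appendix III. ∎

The main result is obtained in two steps:

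- Theorem 1 shows that every essential conjunction limits a continuous controller.
- Theorem 2 shows that nothing else does.

**Theorem 1.** *For (3) under Assumption 1, $\rho_{\rm cont}\le\rho_J$ for every $J\in\mathcal E$, and $\rho_{\rm any}\le\rho_J$ for every $J\in\mathcal M$.*

*Proof.* Let $J\in\mathcal E$ and $\rho>\rho_J$. Suppose that a continuous controller solves Problem 1 on $D(\rho)$.

Choose a state $x^*$, with $d_i(x^*)\le\rho$ for $i\in J$, that cannot be steered to $S_J$. The set $Y$ of states reachable from $x^*$ at time $T$ is compact and convex, and it is disjoint from the closed convex set $S_J$. By strict separation, there are vectors $\omega_i$, $i\in J$, such that
$$\min_{y\in Y}\sum_{i\in J}\omega_i^\top y_i>\sum_{i\in J}\sup_{c\in C_i}\omega_i^\top c.\tag{4}$$

For every $i\in[p]$, choose a unit vector $w_i$ such that $w_i^\top c$ is bounded above on $C_i$. One exists because $C_i$ is a proper closed convex set. If $i\in J$ and $\omega_i\neq0$, take $w_i=\omega_i/\|\omega_i\|$, which is allowed by (4). Then $\omega_i^\top w_i\ge0$ for all $i\in J$. For $s\ge0$,
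$$s+w_i^\top y_i-\sup_{c\in C_i}w_i^\top c\;\le\;\operatorname{dist}(y_i+sw_i,C_i)\;\le\;s+\operatorname{dist}(y_i,C_i).$$
Since $Y$ is bounded, there is $L>0$ such that
$$\big|\operatorname{dist}(y_i+sw_i,C_i)-s\big|<L\qquad\text{for all }i\in[p],\ y\in Y,\ s\ge0.\tag{5}$$

For $z\in Z_J(L)$, put $z_i=L$ when $i\notin J$, and define an initial state $X(z)$ by
$$X_i(z)=x_i^*+z_i\exp(-A_iT)w_i,\qquad i\in[p].$$
The set $\{i\in J\mid z_i=0\}$ belongs to $\mathcal F$, and $X_i(z)=x_i^*$ on it. Hence $X(z)\in D(\rho)$.

Under any admissible input, the state reached from $X(z)$ has blocks $x_i(T)=y_i+z_iw_i$ for some $y\in Y$. This has three consequences:

1. $x(T)\notin S_J$, by (4) and $\omega_i^\top w_i\ge0$.
2. $|d_i(x(T))-z_i|<L$ for $i\in J$, by (5).
3. $d_i(x(T))>0$ for $i\notin J$, by (5) with $s=L$.

Now apply the controller to $X(z)$, and set $e(z)=(d_i(x(T)))_{i\in J}$. This map is continuous. The goals achieved at time $T$ form a member of $\mathcal F$, which lies inside $J$ by item 3. Therefore $e(z)\in Z_J$. Item 1 gives $e(z)\ne0$, and item 2 gives $\|e(z)-z\|_\infty<L$. This contradicts Lemma 1.

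If $J\in\mathcal M$, then $Z_J=\{0\}$. The map $e$ is then continuous for every controller, which proves the second claim. ∎

**Theorem 2.** *Consider (3) under Assumption 1, and let $0\le\rho<\min_{J\in\mathcal E}\rho_J$. There is a continuous map $v:[0,T]\times D(\rho)\to\mathbb R^m$, vanishing at $t=0$ and $t=T$, such that $u(t)=v(t,x(0))$, extended by zero, solves Problem 1.*

*Proof.* Choose $\rho'$ with $\rho<\rho'<\min_{J\in\mathcal E}\rho_J$. For $x\in D(\rho)$ and $s\in[\rho,\rho']$, the set
$$I(s,x)=\{i\mid d_i(x)\le s\}$$
belongs to $\mathcal F$ and increases with $s$. Let $\nu_J(x)$ be the fraction of $[\rho,\rho']$ on which $I(s,x)=J$. It is the normalized length of
$$[\rho,\rho']\cap\Big[\max_{i\in J}d_i(x),\ \min_{i\notin J}d_i(x)\Big),$$
where an empty minimum is $+\infty$. Thus $\nu:D(\rho)\to P$ is continuous.

Let $\pi(x)=Q(\nu(x))$, with $Q$ from Lemma 2. If $\pi_J(x)>0$, then $J\in\mathcal E$ and $\max_{i\in J}d_i(x)\le\rho'<\rho_J$. So $\pi_J$ vanishes outside a closed set contained in $N_J$, and
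$$v(t,x)=\sum_{J\in\mathcal E}\pi_J(x)\,v_J(t,x)\tag{6}$$
is well defined and continuous. Each $v(\cdot,x)$ is a convex combination of admissible inputs, and is therefore admissible.

The support of $\pi(x)$ is a chain. Let $J_0$ be its smallest member. Every input with positive weight in (6) steers $x$ to some $S_J\subseteq S_{J_0}$. The terminal state is affine in the input, and $S_{J_0}$ is convex. Hence (6) steers $x$ to $S_{J_0}\subseteq S$. ∎

The two steps combine into the main result.

**Theorem 3.** *For (3) under Assumption 1, every specification $\mathcal F$, and all $T,u_M>0$,*
$$\rho_{\rm any}=\min_{J\in\mathcal M}\rho_J,\qquad\rho_{\rm cont}=\min_{J\in\mathcal E}\rho_J.\tag{7}$$

*Proof.* Theorem 1 gives both upper bounds, and Theorem 2 gives the lower bound on $\rho_{\rm cont}$. Let $0\le\rho<\min_{J\in\mathcal M}\rho_J$. Each $x\in D(\rho)$ satisfies $\max_{i\in J}d_i(x)\le\rho$ for some $J\in\mathcal M$, so it can be steered to $S_J$. ∎

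**Corollary 1.** *In the setting of Theorem 3, suppose that the task is to achieve at least $r$ of the $p$ goals, where $1\le r\le p$. Then $\rho_{\rm cont}=\rho_{[p]}$, independently of $r$.*

*Proof.* By (2),
$$c_{[p]}=\sum_{j=0}^{p-r}(-1)^j\binom pj=(-1)^{p-r}\binom{p-1}{p-r}\neq0.$$
So $[p]$ is essential, and $\rho_{[p]}$ is the smallest of the radii $\rho_J$. ∎

**Remark 2.** The proof of Theorem 1 uses only a compact set of initial states, so the obstruction does not come from the unboundedness of $D(\rho)$. It also uses no Lyapunov function and no bound on the gain.

### B. Short deadlines

We now specialize to scalar subsystems
$$\dot x_i=\lambda_ix_i+b_i^\top u,\qquad i\in[p].\tag{8}$$
The goals are either all *half-lines*, $C_i=(-\infty,0]$, or all *points*, $C_i=\{0\}$. Let $\Omega_J$ consist of the $\omega\in\mathbb R^J$ with $\|\omega\|_1=1$, with the additional condition $\omega\ge0$ in the half-line case. Put
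$$\psi_\omega(t)=\sum_{i\in J}\omega_ie^{-\lambda_it}b_i.$$

**Lemma 4.** *For either type of goal,*
$$\rho_J=u_M\min_{\omega\in\Omega_J}\int_0^T|\psi_\omega(t)|_*\,dt.\tag{9}$$
*Moreover:*

*(a) Suppose that for every $\omega\in\Omega_J$, one of $\psi_\omega(0),\dots,\psi_\omega^{(a-1)}(0)$ is nonzero. Then $\rho_J\ge cu_MT^a$ for some $c>0$ and all small $T$.*

*(b) Suppose that the goals are half-lines, $m=1$, $\lambda_1<\dots<\lambda_p$, and all $b_i\neq0$. Then $\rho_J=\Theta(u_MT^{a(J)})$, where $a(J)$ is one plus the number of sign changes in $(b_i)_{i\in J}$.*

*Proof.* See Appendix IV. ∎

**Remark 3.** In case (b), each single goal satisfies Assumptions 1–3 of [1] with $V=\max(x_i,0)^2$. In the notation of [1], one may take $c_1=c_2=1$, $k_1=k_2=2|b_i|$ and $\mu=1/(b_i^2T)$. The set $D_M$ then has radius $\Theta(u_MT)$, which is the optimal order by Lemma 4.

**Theorem 4.** *Under the hypotheses of Lemma 4(b), let $a_0=\max_{J\in\mathcal M}a(J)$ and $a_1=\max_{J\in\mathcal E}a(J)$.*

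*(i) $\rho_{\rm any}=\Theta(u_MT^{a_0})$ and $\rho_{\rm cont}=\Theta(u_MT^{a_1})$.*

*(ii) $a_1=1$ if and only if $b_i$ has the same sign for all indices $i$ that belong to some member of $\mathcal M$.*

*(iii) For the plant*
$$\dot x_i=ix_i+(-1)^iu,\qquad i\in[p],\tag{10}$$
*the union of the $p$ goals has $a_0=1$ and $a_1=p$. For this family of plants, no algorithm computes $a_1$ from $p$ and $\mathcal F$.*

*Proof.* (i) Combine Theorem 3 with Lemma 4(b).

(ii) Call $i$ *relevant* if it belongs to a member of $\mathcal M$. Equivalently, the function $\phi$ of Remark 1 depends on $\zeta_i$. If $J\in\mathcal F$ contains an irrelevant index $i$, then $\Delta_J$ is a cone with apex $i$, and is contractible. So essential sets contain only relevant indices, which proves sufficiency.

Conversely, let $a_1=1$. By Remark 1, each monomial of $\phi$ involves indices of one sign only. Hence $\phi=\phi_++\phi_-$, where $\phi_+$ and $\phi_-$ depend on the variables with $b_i>0$ and $b_i<0$, respectively. If both were nonconstant, $\phi$ would take at least three values. So all relevant indices have the same sign.

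(iii) For (10), $a(J)=p$ if and only if $J=[p]$. Thus $a_1=p$ if and only if $[p]\in\mathcal E$. This holds for the union by the proof of Corollary 1. The minimal sets of the union are singletons, so $a_0=1$.

Finally, let $K\ne2^{[p]}$ be any complex on $[p]$. Then $\mathcal F=\{J\mid[p]\setminus J\in K\}$ is a specification with $\Delta_{[p]}=K$. Hence $K$ is contractible if and only if $a_1<p$, and (F3) applies. ∎

### C. Memoryless feedback

The controller (6) stores the initial state. We show next that memory cannot be dispensed with in general. Define the dual specification
$$\mathcal F^*=\{J\mid[p]\setminus J\notin\mathcal F\}.$$
A formula for $\mathcal F^*$ is obtained from one for $\mathcal F$ by exchanging AND and OR.

**Theorem 5.** *For (8) with half-line goals and any number of inputs,*
$$\rho_{[p]}\le\rho_{\rm fb}\le\min\{\rho_J\mid J\in\mathcal E(\mathcal F)\cup\mathcal E(\mathcal F^*)\}.\tag{11}$$
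*The lower bound is obtained with inputs that do not depend on the state.*

*Proof.* Let $0\le\rho<\rho_{[p]}$. The input $v_{[p]}(t,\rho\mathbf 1)$ of Lemma 3 gives $x_i(T)\le0$ whenever $x_i(0)\le\rho$. It therefore steers all of $D(\rho)$ to $S$, which proves the lower bound. For the upper bound, Theorem 1 handles $\mathcal E(\mathcal F)$, so it remains to treat $\mathcal E(\mathcal F^*)$.

Let $h(x)=\min_{J\in\mathcal F}\max_{i\in J}x_i$, so that $S=\{h\le0\}$ and $D(\rho)=\{h\le\rho\}$. Define $h^*$ in the same way from $\mathcal F^*$. For every real $c$,
$$h^*(x)\le c\iff\{i\mid x_i>c\}\notin\mathcal F\iff h(-x)\ge-c.$$
Hence $h^*(x)=-h(-x)$, and
$$h(\rho\mathbf 1-x)=\rho-h^*(x).\tag{12}$$

Suppose that a memoryless feedback solves Problem 1 on $D(\rho)$, and let $0<\varepsilon<\rho$. Put $\Lambda=\operatorname{diag}(\lambda_i)$, and let $\Phi_t$ map $x(0)$ to $e^{-\Lambda t}x(t)$ along the closed loop. For $t<T$, solutions exist and are unique in both directions on $[0,t]$, so $\Phi_t$ is a homeomorphism of $\mathbb R^p$. Its displacement is
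$$(\Phi_t(y)-y)_i=\int_0^te^{-\lambda_is}b_i^\top u(s)\,ds,\tag{13}$$
where $u$ is the input generated from $y$. In particular, $\Phi_t\to\Phi_T$ uniformly as $t\to T$.

We have $h\circ\Phi_T\le0$ on $D(\rho)$, and $h$ is Lipschitz. So there is $\tau<T$ such that
$$h(y)\le\rho\implies h(\Phi_\tau(y))<\varepsilon.\tag{14}$$

We now construct a controller for $\mathcal F^*$. Given $x$ with $h^*(x)\le\rho-\varepsilon$, put $y=\Phi_\tau^{-1}(\rho\mathbf 1-x)$. By (12), $h(\Phi_\tau(y))\ge\varepsilon$, so $h(y)>\rho$ by (14). Apply to $x$ the input that the feedback generates from $y$ on $[0,\tau]$, followed by zero. By (13),
$$e^{-\Lambda T}x(T)=x+\Phi_\tau(y)-y=\rho\mathbf 1-y.$$
By (12), $h^*(\rho\mathbf 1-y)=\rho-h(y)<0$. So $x(T)$ lies in the target of $\mathcal F^*$, and it depends continuously on $x$. Theorem 1 now gives $\rho-\varepsilon\le\rho_J$ for all $J\in\mathcal E(\mathcal F^*)$. Letting $\varepsilon\to0$ completes the proof. ∎

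**Remark 4.** For an $r$-out-of-$p$ task with half-line goals, Corollary 1 and Theorem 5 give $\rho_{\rm fb}=\rho_{\rm cont}=\rho_{[p]}$. In this case, continuous controllers achieve no larger radius than inputs that ignore the state.

**Corollary 2.** *There is a specification with half-line goals such that:*

*(a) for the plant (10), $\rho_{\rm fb}=\Theta(u_MT^p)$, while $\rho_{\rm cont}\ge cu_MT^{p-1}$ for some $c>0$ and all small $T$;*

*(b) for $\dot x=Bu$, where the range of $B$ is $\{\xi\mid\mathbf 1^\top\xi=0\}$, one has $\rho_{\rm fb}=0<\rho_{\rm cont}$ for all $T$ and $u_M$.*

*Proof.* We use the known fact that Alexander duality preserves acyclicity but not contractibility (see [22]). Let $K$ be a two-dimensional complex as in (F1), subdivided so that it has $p\ge7$ vertices. Take $\mathcal F=2^{[p]}\setminus K$.

For $\mathcal F^*$, the complex (1) at $J=[p]$ is $K$, so $[p]\in\mathcal E(\mathcal F^*)$. Theorem 5 gives $\rho_{\rm fb}=\rho_{[p]}$.

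For $\mathcal F$, the complex at $J=[p]$ is $K^\vee$, which is acyclic by (F2). It contains every set with at most three elements, because the complement of such a set has at least four. Thus it has the same 2-skeleton as a simplex, and is simply connected. By (F1) it is contractible. Theorem 3 gives $\rho_{\rm cont}\ge\min_{\emptyset\neq J\ne[p]}\rho_J$.

Part (a) now follows from Lemma 4(b). In part (b), $\mathbf 1^\top x$ is conserved, so $\rho_{[p]}=0$. For $J\ne[p]$, the range of $B$ contains a vector equal to $-1$ on $J$, so $\rho_J>0$. ∎

### D. Nonlinear plants

The obstruction also applies to coupled nonlinear dynamics. Consider
$$\dot x=f(x)+g(x)u,\qquad S=\big\{x\;\big|\;\{i\mid h_i(x)=0\}\in\mathcal F\big\},\tag{15}$$
with $u\in\mathbb R^m$ and smooth $f,g,h_1,\dots,h_p$ on $\mathbb R^n$. Define $\rho_{\rm cont}$ as before, using the Euclidean distance from $S$. Let
$$\kappa=\max_{J\in\mathcal E}|J|.$$

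**Theorem 6.** *Suppose that each set $\{h_i=0\}$ is invariant under the flow of $f$ in both time directions. Let $J\in\mathcal E$. Suppose that at some point $\bar x$ exactly the functions $h_i$ with $i\in J$ vanish, and that their gradients there are linearly independent. Then there are $C,T_0>0$ such that*
$$\limsup_{u_M\to0}\frac{\rho_{\rm cont}}{u_M}\le C\,T^{\lceil|J|/m\rceil}\qquad\text{for }0<T\le T_0.\tag{16}$$
*Conversely, for every $\mathcal F$ and $m$, some linear plant satisfies these hypotheses for all $J\in\mathcal E$ and has $\rho_{\rm cont}\ge cu_MT^{\lceil\kappa/m\rceil}$ for some $c>0$ and all small $T$.*

*Proof.* Let $\varphi_t$ be the flow of $f$, defined near $\bar x$ for $0\le t\le T_0$. Write $h_J=(h_i)_{i\in J}$ and
$$\beta(t)=Dh_J(\bar x)\,[D\varphi_t(\bar x)]^{-1}g(\varphi_t(\bar x)).$$
Let $a=\lceil|J|/m\rceil$. Since $m(a-1)<|J|$, there is $\omega\in\mathbb R^J$ with $\|\omega\|_1=1$ and $\omega^\top\beta^{(k)}(0)=0$ for $0\le k\le a-2$. Changing the signs of some $h_i$, we may assume $\omega\ge0$. Taylor's formula gives $C_0>0$ such that, for all admissible $u$ and $T\le T_0$,
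$$\Big|\omega^\top\!\int_0^T\beta u\,dt\Big|\le C_0u_MT^a.\tag{17}$$

Let $\eta$ be a smooth local right inverse of $h_J$ with $\eta(0)=\bar x$, and let $C_1$ be its Lipschitz constant from $\|\cdot\|_\infty$ to $\|\cdot\|$. Fix $T\le T_0$, and put
$$\delta=2C_0T^a,\qquad L=\delta+1+\int_0^T\max_{|v|\le1}\|\beta(t)v\|_\infty\,dt.$$
For small $u_M$ and $z\in Z_J(L)$, take the initial state $X(z)=\eta(u_M(z+\delta\mathbf 1))$. Since $\eta(u_Mz)\in S$, this state is within distance $C_1\delta u_M$ of $S$.

The variable $y(t)=\varphi_{-t}(x(t))$ satisfies $\dot y=[D\varphi_t(y)]^{-1}g(\varphi_t(y))u$, so it stays within $O(u_M)$ of $\bar x$. Hence, uniformly in $z$ and in admissible $u$,
$$q:=\frac{h_J(y(T))}{u_M}=z+\delta\mathbf 1+\frac1{u_M}\int_0^T\beta u\,dt+O(u_M).$$
For small $u_M$, (17) gives $\omega^\top q\ge\delta/2-O(u_M)>0$. Also $\|q-z\|_\infty<L$, and $h_i(y(T))\ne0$ for $i\notin J$. By invariance, the same functions $h_i$ vanish at $x(T)$ and at $y(T)$.

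If a continuous controller steered every $X(z)$ to $S$, then $e(z)=(|q_i|)_{i\in J}$ would contradict Lemma 1. So $\rho_{\rm cont}\le C_1\delta u_M$ for small $u_M$, which proves (16).

For the converse, take (8) with $h_i=x_i$, $\lambda_i=i^m$ and $b_i=(1,i,\dots,i^{m-1})^\top$. Up to sign, the entries of $\psi_\omega^{(k)}(0)$ for $k<\lceil|J|/m\rceil$ include all the sums $\sum_{i\in J}\omega_ii^l$ with $0\le l<|J|$. By the Vandermonde determinant, these do not all vanish when $\omega\ne0$. Lemma 4(a), Theorem 3 and the equivalence of norms complete the proof. ∎

**Remark 5.** The integer $\kappa$ lies between two classical complexity measures of the Boolean function $\phi$. It is at least the degree of $\phi$, by Remark 1. It is at most the decision-tree depth of $\phi$. Indeed, if $|J|$ exceeds that depth, then membership in $\Delta_J$ can be decided with fewer than $|J|$ queries, and such a complex is contractible [15].

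## IV. Numerical Example

Consider (10) with half-line goals, $u_M=1$ and $T=\ln2$. Let the task be to achieve at least one goal. The target is then the complement of the open positive orthant.

Substituting $s=e^{-t}$ in (9) gives
$$\rho_J=\min_{\omega\in\Omega_J}\int_{1/2}^1\Big|\sum_{i\in J}\omega_i(-s)^{i-1}\Big|\,ds.$$
By Theorem 3 and Remark 4, $\rho_{\rm any}=(1-2^{-p})/p$ and $\rho_{\rm cont}=\rho_{\rm fb}=\rho_{[p]}$.

To bound $\rho_{[p]}$, let $U_k$ be the Chebyshev polynomial of the second kind. The polynomial $U_{p-1}(4s-3)/U_{p-1}(-7)$ has $p-1$ positive roots and equals $1$ at $s=-1$. Its coefficients in powers of $-s$ therefore form an element of $\Omega_{[p]}$. Since $\int_{-1}^1|U_{p-1}|=2$, we obtain
$$\rho_{\rm cont}\le\frac1{2U_{p-1}(7)}.$$

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho_{\rm any}$ | $1/2$ | $3/8$ | $7/24$ | $15/64$ | $31/160$ |
| Upper bound on $\rho_{\rm cont}$ | $1/2$ | $1/28$ | $1/390$ | $1/5432$ | $1/75658$ |

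With five goals, a controller that selects the nearest goal and commits to it serves a radius more than $14{,}000$ times that of any continuous controller.

Intermediate losses also occur. For the same plant with $p=4$, let $\mathcal M=\{\{1,2\},\{2,3\},\{3,4\}\}$. The complex $\Delta_{[4]}$ is a path, and $\Delta_{\{1,2,4\}}$ and $\Delta_{\{1,3,4\}}$ are single points. These three sets are inessential. The sets $\{1,2,3\}$ and $\{2,3,4\}$ are essential, since each of their complexes consists of two points. Theorem 4 gives
$$\rho_{\rm any}=\Theta(u_MT^2),\qquad\rho_{\rm cont}=\Theta(u_MT^3),$$
whereas the conjunction of all four goals has radius $\Theta(u_MT^4)$.

## V. Conclusions

For linear subsystems with a shared bounded input and convex invariant goals, we found the exact radius from which a continuous controller can complete a monotone Boolean task by a deadline. A domain of radius proportional to $u_MT$, as obtained in [1], does not in general extend to unions of goals that each have one. No choice of Lyapunov function, time transformation or gain can restore it while the controller remains continuous.

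Two questions are left open. We do not know whether the upper bound in (11) is always attained by memoryless feedback. We also do not know the best exponent for nonlinear plants at a fixed input bound, since (16) concerns only the limit $u_M\to0$.

## Appendix I. Proof of Lemma 1

Suppose that $e$ exists. Then $Z_J\ne\{0\}$, so $\Sigma=\{z\in Z_J\mid\|z\|_\infty=L\}$ is nonempty. Radial projection shows that $\Sigma$ is homeomorphic to $\Delta_J$ and is a retract of $Z_J\setminus\{0\}$.

For $z\in\Sigma$, let $q(z)$ be the componentwise minimum of $z$ and $e(z)$. At an index with $z_i=L$ we have $e_i(z)>0$, so $q(z)\neq0$. Points of the segment from $z$ to $q(z)$ have support in $\operatorname{supp}z$. Points of the segment from $q(z)$ to $e(z)$ have support in $\operatorname{supp}e(z)$. All these points are componentwise at least $q(z)$, so both segments lie in $Z_J\setminus\{0\}$.

Follow these two segments, and then the path $e(sz)$ as $s$ decreases from $1$ to $0$. This is a homotopy in $Z_J\setminus\{0\}$ from the inclusion of $\Sigma$ to the constant $e(0)$. Composing with the retraction contracts $\Sigma$, contrary to $J\in\mathcal E$. ∎

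## Appendix II. Proof of Lemma 2

Fix $J\in\mathcal F\setminus\mathcal E$. Let $P_{\le J}$ and $P_{<J}$ consist of the elements of $P$ supported on subsets of $J$ and on proper subsets of $J$, respectively.

The map $I\mapsto J\setminus I$ is an order-reversing bijection from $\{I\in\mathcal F\mid I\subsetneq J\}$ to the nonempty members of $\Delta_J$. So $P_{<J}$ is the barycentric subdivision of $\Delta_J$, and is contractible. Let $H:P_{<J}\times[0,1]\to P_{<J}$ be a homotopy from the identity to a constant.

The space $P_{\le J}$ is the cone over $P_{<J}$ whose apex is the point mass $\delta_J$. Hence
$$R\big((1-s)\xi+s\delta_J\big)=H(\xi,s)$$
defines a continuous retraction $R:P_{\le J}\to P_{<J}$. Extend it by $R(c\nu)=cR(\nu)$ for $c\ge0$. The extension is continuous and preserves total mass.

For $\nu\in P$, let $\nu^-$ be its part supported on subsets of $J$, and put
$$Q_J(\nu)=R(\nu^-)+(\nu-\nu^-).$$
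If $\nu_J=0$, then $Q_J(\nu)=\nu$. If $\nu_J>0$, then every set in the support of $\nu-\nu^-$ contains $J$, so the support of $Q_J(\nu)$ is again a chain. Thus $Q_J:P\to P$ is continuous and leaves no mass on $J$. It adds sets to the support only when $\nu_J>0$, and these are proper subsets of $J$.

Apply the maps $Q_J$, for $J\in\mathcal F\setminus\mathcal E$, in order of nonincreasing $|J|$. No later map can return mass to a set that has already been treated. The composition $Q$ therefore has both required properties. ∎

## Appendix III. Proof of Lemma 3

Write (3) as $\dot x=Ax+Bu$. The states that can be steered to $S_J$ form the convex set
$$G=e^{-AT}S_J-\Big\{\int_0^Te^{-At}Bu(t)\,dt\;\Big|\;u\text{ admissible}\Big\}.$$
Define $G_0$ in the same way, using only continuous admissible inputs that vanish at $0$ and $T$. These inputs form a convex set that is $L^1$-dense among admissible inputs. So $G_0$ is convex and dense in $G$. A convex subset of $\mathbb R^n$ has the same interior as its closure. Since $N_J$ is open and contained in $G$, it is contained in $G_0$.

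Take a locally finite triangulation of the open set $N_J$ by linear simplices. At each vertex, choose an input that witnesses membership in $G_0$, and interpolate these inputs affinely over each simplex. The resulting map $v_J$ is continuous, satisfies the input bound, and vanishes at $t=0$ and $t=T$. The terminal state is linear in the pair $(x(0),u)$, and $S_J$ is convex. Hence $v_J(\cdot,x)$ steers $x$ to $S_J$. ∎

## Appendix IV. Proof of Lemma 4

Let $\mathcal R\subset\mathbb R^J$ be the set of vectors $\big(\int_0^Te^{-\lambda_it}b_i^\top u\,dt\big)_{i\in J}$ with $u$ admissible. It is compact, convex and symmetric, and
$$\max_{r\in\mathcal R}\omega^\top r=u_M\int_0^T|\psi_\omega(t)|_*\,dt.$$
A state $x$ can be steered to $S_J$ if and only if some $r\in\mathcal R$ satisfies $x_i+r_i\in C_i$ for all $i\in J$.

For half-lines, this gives $\rho_J=\max_{r\in\mathcal R}\min_{\omega\in\Omega_J}(-\omega^\top r)$, and (9) follows from the minimax theorem. For points, $\rho_J$ is the largest $\rho$ with $[-\rho,\rho]^J\subseteq\mathcal R$, and (9) follows by comparing support functions.

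(a) By compactness of $\Omega_J$, the quantity $\max_{k<a}|\psi_\omega^{(k)}(0)|_*$ has a positive lower bound. Let $\tilde\psi_\omega$ be the Taylor polynomial of $\psi_\omega$ of degree $a-1$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of degree less than $a$, we get for $T\le1$
$$\int_0^T|\tilde\psi_\omega|_*\,dt\ge c'\max_{k<a}T^{k+1}|\psi_\omega^{(k)}(0)|_*\ge c''T^a,$$
with $c',c''>0$ independent of $\omega$. The remainder contributes $O(T^{a+1})$ uniformly in $\omega$, which proves (a).

(b) Put $a=a(J)$. Place one root between each pair of consecutive eigenvalues indexed by $J$ at which $b_i$ changes sign. This gives a polynomial $q$ of degree $a-1$ with $b_iq(\lambda_i)>0$ for all $i\in J$. For $\omega\in\Omega_J$,
$$\big(q(-d/dt)\psi_\omega\big)(0)=\sum_{i\in J}\omega_ib_iq(\lambda_i)>0,$$
so (a) gives the lower bound.

For the upper bound, choose $I\subseteq J$ with $a$ elements along which the signs of $b_i$ alternate. The divided-difference weights
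$$\gamma_i=\prod_{k\in I\setminus\{i\}}(\lambda_i-\lambda_k)^{-1},\qquad i\in I,$$
also alternate in sign, and $\sum_{i\in I}\gamma_i\lambda_i^k=0$ for $0\le k\le a-2$. So the numbers $\gamma_i/b_i$ have a common sign. Normalizing them, and extending by zero, gives $\omega\in\Omega_J$ with $\psi_\omega(t)=O(t^{a-1})$. By (9), $\rho_J=O(u_MT^a)$. ∎
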